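\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Primal Analysis of the Semidefinite Program\\ for a Hidden Community}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hajek, Wu and Xu determined when a semidefinite program (SDP) exactly recovers a community of size $K$ hidden in an $n\times n$ Gaussian or Bernoulli matrix. The program reaches the information-theoretic limit if $K=\omega(n/\log n)$, misses it by a constant factor if $K=\Theta(n/\log n)$, and misses it by an unbounded factor for smaller $K\to\infty$. We give a short proof of this theorem and of all the sufficient and necessary conditions behind it, with the same or better constants. The proof uses no duality. One lemma, in which a $\chi^2$-divergence controls the size of a spurious community, covers both noise models and all ranges of $K$. The dependence between degrees inside the community is handled by the Cauchy--Schwarz inequality.
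\end{abstract}

\section{Introduction}

\subsection{Motivation and problem setup}

Semidefinite programming finds a community of linear size in a sparse random graph all the way down to the information-theoretic limit \cite{HWX14}. For a planted clique it needs size of order $\sqrt n$ \cite{FK03}, although size of order $\log n$ is enough for exhaustive search. Hajek, Wu and Xu \cite{HWX} located the boundary between these two behaviors in the following model of \cite{DM}.

\begin{definition}[Hidden community model]
A set $C^*\subset[n]$ of size $K$, with $2\le K<n$, is chosen uniformly. One observes a symmetric matrix $A$ with zero diagonal. Given $C^*$, its entries above the diagonal are independent, with law $P$ on $C^*\times C^*$ and law $Q$ elsewhere.
\end{definition}

The parameters $K,P,Q$ may depend on $n$. The two main examples are:
\begin{itemize}
\item the Gaussian case, $P=\mathcal N(\mu,1)$ and $Q=\mathcal N(0,1)$, where $\mu>0$;
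\item the Bernoulli case, $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$, where $p>q$.
\end{itemize}
The converse in \cite{HWX} uses different constructions and different probabilistic arguments for these two cases, and it splits the Gaussian case into three ranges of $K$. Our purpose is to show that one short argument is enough.

\subsection{Main results}

We reprove the main theorem of \cite{HWX}, stated precisely in Corollary~\ref{cor:main}. In both cases, as $K\to\infty$, the ratio of the signal strength needed by SDP to the information-theoretic minimum
\begin{itemize}
\item tends to one if $K=\omega(n/\log n)$;
\item is bounded, and bounded away from one, if $K=\Theta(n/\log n)$;
\item tends to infinity if $K=o(n/\log n)$.
\end{itemize}
The quantitative form of this result consists of Theorems~\ref{thm:suff}--\ref{thm:bnec}. We prove all six, and for completeness also Theorem~\ref{thm:sbm} on multiple communities. Theorem numbers agree with the arXiv version of \cite{HWX}. The simplification comes from three steps.

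\emph{The deterministic conditions.} We split a feasible matrix into its part orthogonal to the community and the rest, and read the sufficient condition off the constraints. This replaces the KKT lemma, the dual certificate and the separate uniqueness argument. The splitting is familiar from primal analyses that give recovery conditions up to constant factors \cite{CX,FC}; here it loses nothing against the certificate. For the necessary condition we perturb in the direction found in \cite{HWX}. We choose the weights so that the trace constraint holds identically, which removes a rescaling and the implicit function theorem.

\emph{One test matrix.} Lemma~\ref{lem:test} says, roughly, that pure noise looks to the SDP as if it contained a community with law $Q'$ and size $\sqrt n/(2\chi)$, where $\chi^2$ is the $\chi^2$-divergence of $Q'$ from $Q$. We take $Q'$ to be a point mass in the Bernoulli case and a truncated shifted normal law in the Gaussian case. This replaces Appendices B, E and F of \cite{HWX}. Test matrices of this form underlie Hoffman's eigenvalue bound and the estimates of Lov\'asz \cite{Lov} and Juh\'asz \cite{Juh} for the theta function. Weighting by a Gaussian likelihood ratio is an idea of \cite{HWX}. The truncation is what makes their three cases, and their concentration inequality for log-normal matrices, unnecessary.

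\emph{The minimum degree.} Each entry of $A$ affects at most two degrees. Finner's inequality \cite{Fin}, used as in the tail bounds of \cite{GLSS}, therefore lets us treat the degrees as independent at the cost of a square root. The case we need is iterated Cauchy--Schwarz, and we prove it in Lemma~\ref{lem:ext}. This replaces the second-moment computation and the subsampling argument in Appendices G and H of \cite{HWX}.

The proofs quote two general estimates, one for the norm of a random matrix and one for binomial tails (Appendix~\ref{app}). Estimates of both kinds are also inputs to \cite{HWX}. No result of that paper is used.

We know of no other proof of the full theorem. Among later works, Pandey and Kulkarni \cite{PK} treat the Gaussian case with $K$ linear in $n$. Guo, Fang and Lu \cite{GFL} find the sharp SDP threshold in the different model with $\Theta(\log n)$ equal communities, using resolvent estimates and a construction based on forests.

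\subsection{Notation}

We write $\I$, $\J$ and $\one$ for the identity matrix, the all-one matrix and the all-one vector, and $\one_i$ for the $i$th unit vector. The symbols $\succeq$ and $\ge$ denote the semidefinite and entrywise orders, $\|\cdot\|$ is the spectral norm, and $\ip{X}{Y}=\Tr(X^\top Y)$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. The Kullback--Leibler divergence is $D(P\|Q)$, and $d(p\|q)$ is its value for Bernoulli laws. ``With high probability'' (w.h.p.) means with probability tending to one. We condition on $C^*$ throughout, let $\xi$ be its indicator vector, and put
\[
Z^*=\xi\xi^\top,\qquad m=n-K.
\]
Matrices indexed by $[n]\setminus C^*$ are padded with zeros when necessary.

\section{Analysis of SDP in the general model}

Let $L_{ij}=f(A_{ij})$ for $i\ne j$ and $L_{ii}=0$, where $f$ is a real function whose means $\alpha=\E_Pf$ and $\beta=\E_Qf$ satisfy $\alpha\ge\beta$. In the Gaussian and Bernoulli cases we take $L=A$. The program under study is
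\begin{equation}\label{eq:sdp}
\max\ \ip{L}{Z}\quad\text{s.t.}\quad Z\succeq0,\quad Z\ge0,\quad Z_{ii}\le1\ \ \forall i,\quad \Tr Z=K,\quad \ip{\J}{Z}=K^2 .
\end{equation}
We say that SDP \emph{succeeds} if $Z^*$ is the only maximizer. Both conditions below involve the degrees into the community and their extremes,
\[
e_i=\sum_{j\in C^*}L_{ij},\qquad x=\min_{i\in C^*}e_i,\qquad y=\max_{j\notin C^*}e_j .
\]

\begin{theorem}[Sufficient condition: general case]\label{thm:suff}
SDP succeeds whenever
\[
x-\max\{y,K\beta\}>\|L-\E L\|-\beta .
\]
\end{theorem}

For the converse, define
\begin{equation}\label{eq:V}
V(a)=\max\{\ip{L}{U}:\ U\succeq0,\ U\ge0,\ \Tr U=1,\ \ip{\J}{U}=a\},
\end{equation}
where $U$ is indexed by $[n]\setminus C^*$ and $\max\emptyset=-\infty$.

\begin{theorem}[Necessary condition: general case]\label{thm:nec}
If $Z^*$ is a maximizer of \eqref{eq:sdp}, then
\[
x\ge V(a)+\Big(1-\frac aK\Big)y\qquad\text{for all }1\le a\le K .
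\]
\end{theorem}

\section{Submatrix localization}

In the Gaussian case the general conditions take the following form.

\begin{theorem}[Sufficient conditions: Gaussian case]\label{thm:gsuff}
Let $m\asymp n$ and fix $\epsilon>0$. SDP succeeds w.h.p.\ under either of the conditions
\begin{gather}
K\to\infty\quad\text{and}\quad(1-\epsilon)\mu\ge\frac{\sqrt{2\log K}+\sqrt{2\log m}}{\sqrt K}+\frac{2\sqrt n}{K},\label{eq:gs1}\\
(1-\epsilon)\mu\ge2\sqrt{\log K}+2\sqrt{\log n}.\label{eq:gs2}
\end{gather}
\end{theorem}

\begin{theorem}[Necessary conditions: Gaussian case]\label{thm:gnec}
Let $K\to\infty$ and $K=o(n)$, and fix $\epsilon>0$. If $Z^*$ is a maximizer with probability bounded away from zero, then for all large $n$,
\begin{align}
(1+\epsilon)\mu&\ge\frac{\sqrt{2\log K}+\sqrt{2\log m}}{\sqrt K}+\frac{\sqrt n}{2K}&&\text{if }K=\omega(\sqrt n),\label{eq:gn1}\\
(1+\epsilon)\mu&\ge\sqrt{\log\Big(1+\frac{n}{4K^2}\Big)}&&\text{if }K=O(\sqrt n).\label{eq:gn2}
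\end{align}
\end{theorem}

\begin{remark}
In \cite{HWX}, the bound \eqref{eq:gn2} is proved for $K=\Theta(\sqrt n)$. For $K=o(\sqrt n)$ the bound there is $\sqrt{\frac13\log(n/K^2)}$, which is asymptotically smaller by a factor $\sqrt3$.
\end{remark}

\section{Planted dense subgraph}

In the Bernoulli case we keep the standing hypothesis of \cite{HWX}.

\begin{assumption}\label{ass}
$K\to\infty$, $m\asymp n$, $1-q=\Omega(1)$ and $nq=\Omega(\log n)$.
\end{assumption}

The typical values of $x/K$ and $y/K$ are
\[
\tau_1=\min\{\tau\in[0,p]:Kd(\tau\|p)\le\log K\},\qquad
\tau_2=\max\{\tau\in[q,1]:Kd(\tau\|q)\le\log m\}.
\]
The defining inequalities are equalities unless $\tau_1=0$ or $p=1$ (for the first) or $\tau_2=1$ (for the second). The theorems below hold with a deterministic sequence $\kappa$ such that
\begin{equation}\label{eq:kappa}
\kappa=O(1),\qquad\text{and}\qquad\kappa=2+o(1)\ \text{ if }nq=\omega(\log n).
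\end{equation}

\begin{theorem}[Sufficient condition: Bernoulli case]\label{thm:bsuff}
Under Assumption~\ref{ass}, SDP succeeds w.h.p.\ if
\[
K(\tau_1-\tau_2)\ge\kappa\Big(\sqrt{nq(1-q)}+\sqrt{Kp(1-p)}\Big).
\]
\end{theorem}

\begin{theorem}[Necessary conditions: Bernoulli case]\label{thm:bnec}
Let Assumption~\ref{ass} hold with $K=o(n)$, and put $h=\kappa^{-1}\sqrt{nq/(1-q)}$. If SDP succeeds with probability bounded away from zero, then for all large $n$,
\[
K\ge h+1\qquad\text{and}\qquad K(\tau_1-\tau_2)\ge h(1-\tau_2)-2K(p-q)\frac{\log\log K}{\log K}.
\]
\end{theorem}

\begin{remark}
The last inequality is stronger than its counterpart in \cite{HWX}, which also subtracts $6\sqrt{Kp/\log K}+K(p-q)/\log K$. In addition, that paper has $\kappa=4+o(1)$ for $nq=\omega(\log n)$, and $\kappa=2+o(1)$ only for $nq=\omega(\log^4n)$. The gain in $\kappa$ is due solely to the later norm bound of \cite{LHY}.
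\end{remark}

\section{Comparison to the information-theoretic limits}

In this section $K\to\infty$ and $m\asymp n$. In the Bernoulli case we impose Assumption~\ref{ass} and, as in \cite{HWX}, require $\log\frac{p(1-q)}{q(1-p)}$ to be bounded. Measure the signal by
\[
S=\frac{\mu\sqrt K}{\sqrt{2\log K}+\sqrt{2\log n}}\quad\text{(Gaussian)},\qquad
S=\sqrt{\frac{Kd(\tau^*\|q)}{\log n}}\quad\text{(Bernoulli)},
\]
where $\tau^*$ solves the linear equation $Kd(\tau\|q)-Kd(\tau\|p)=\log(n/K)$. By \cite{HWXit}, maximum likelihood recovers $C^*$ w.h.p.\ if
\begin{equation}\label{eq:it}
\liminf S>1\qquad\text{and}\qquad\liminf\frac{KD(P\|Q)}{\log(n/K)}>2,
\end{equation}
and no estimator does so if either inequality is strictly reversed. This fact serves only to interpret the next statement.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:it}. The following hold in both cases.
\begin{enumerate}
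\item[(i)] If $K=\omega(n/\log n)$, then SDP succeeds w.h.p.
\item[(ii)] If $K=\Theta(n/\log n)$, then SDP succeeds w.h.p.\ when $S\ge C$ and fails w.h.p.\ when $S\le1+c$. The constants $c,C>0$ depend only on the implied constants in the hypotheses on $K,p,q$.
\item[(iii)] If $K=o(n/\log n)$ and $S=O(1)$, then SDP fails w.h.p.
\end{enumerate}
\end{corollary}

\section{Stochastic block model with many communities}

Now let $n=rK$ vertices be split into $r$ communities of size $K\ge2$. Edges appear independently, with probability $p$ inside a community and $q<p$ otherwise. Let $Y^*_{ij}$ equal $1$ when $i$ and $j$ share a community, and $-1/(r-1)$ otherwise. The relaxation is
\begin{equation}\label{eq:sbm}
\max\ \ip{A}{Y}\quad\text{s.t.}\quad Y\succeq0,\quad Y_{ii}=1,\quad Y_{ij}\ge-\tfrac1{r-1},\quad\ip{\J}{Y}=0 .
\end{equation}
We assume $nq=\Omega(\log n)$, the range in which $\kappa$ is defined both here and in \cite{HWX}.

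\begin{theorem}\label{thm:sbm}
Let $r\to\infty$ and $q\asymp p=o(1)$. If $Y^*$ is a maximizer of \eqref{eq:sbm} with probability bounded away from zero, then $K(p-q)^2\ge(1-o(1))\,rq^2/(p\kappa^2)$.
\end{theorem}

\section{Discussion}

Theorems~\ref{thm:suff} and~\ref{thm:nec} come from the same accounting. A competitor of $Z^*$ removes trace from the community, at a cost of at least $x$ per unit, and spends it on a semidefinite matrix $U$. To restore the sum of the entries, it attaches outside vertices to the community, at a gain of at most $y$ per unit. The sufficient condition allows every semidefinite $U$, whereas the necessary condition needs $U\ge0$. In the Gaussian case with $K=\omega(\sqrt n)$, the norm bound limits the value of $U$ to about $2\sqrt n$ per unit of trace, and our test matrix achieves about $\sqrt n/2$. This is the factor of four between \eqref{eq:gs1} and \eqref{eq:gn1}. It is already present in \cite{HWX}, and we do not close it.

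\section{Proofs}

We allow $\kappa$ to absorb factors $1+o(1)$, which preserves \eqref{eq:kappa}.

\subsection{Sufficient conditions}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
Let $Z$ be feasible, let $\Pi$ be the orthogonal projection onto $\xi^\perp$, and put $U=\Pi Z\Pi$. Then $U\succeq0$ and $U\xi=0$. Since $\Pi(Z-Z^*-U)\Pi=0$, there is a vector $v$ with
\[
Z-Z^*=U+\tfrac12(\xi v^\top+v\xi^\top).
\]
For $i\in C^*$ we have $v_i=Z_{ii}-1-U_{ii}\le0$, and for $j\notin C^*$ we have $v_j=2(Z\xi)_j/K\ge0$. Put $t=-\sum_{i\in C^*}v_i$ and $s=\sum_{j\notin C^*}v_j$. The two equality constraints say that
\[
\Tr U=t,\qquad\ip{\J}{U}=K(t-s).
\]
Hence $0\le s\le t$, and $t=0$ forces $U=0$, $v=0$ and $Z=Z^*$.

Since $\E L=\beta(\J-\I)+(\alpha-\beta)(Z^*-\diag\xi)$ and $U\xi=0$, we have $\ip{\E L}{U}\le K\beta(t-s)-\beta t$. Therefore
\begin{align*}
\ip{L}{Z-Z^*}=\ip{L}{U}+\sum_iv_ie_i
&\le\big(\|L-\E L\|-\beta\big)t+K\beta(t-s)+ys-xt\\
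&\le t\,\big(\|L-\E L\|-\beta+\max\{y,K\beta\}-x\big),
\end{align*}
which is negative unless $t=0$.
\end{proof}

\subsubsection{Gaussian case}

\begin{proof}[Proof of Theorem~\ref{thm:gsuff}]
Assume \eqref{eq:gs1}. Since $\bar\Phi(\sqrt{2\log N})=o(1/N)$, the union bound gives w.h.p.
\[
x\ge(K-1)\mu-\sqrt{2K\log K},\qquad y\le\sqrt{2K\log m}.
\]
Truncating the entries of $A-\E A$ at $\pm\log n$ keeps them centered and w.h.p.\ changes none of them. Lemma~\ref{lem:norm} thus gives $\|A-\E A\|\le(2+o(1))\sqrt n$, and Theorem~\ref{thm:suff} applies with $\beta=0$.

Under \eqref{eq:gs2} we argue as in \cite{HWX}. Since $\epsilon\mu\to\infty$, w.h.p.\ the $K(K-1)$ off-diagonal entries in $C^*\times C^*$ all exceed $\mu-2\sqrt{\log K}-\epsilon\mu\ge2\sqrt{\log n}$, and no other entry does. The off-diagonal entries of a feasible $Z$ lie in $[0,1]$ and sum to $K(K-1)$. So a maximizer agrees with $Z^*$ off the diagonal. Semidefiniteness then forces $Z_{ii}=1$ on $C^*$, and the trace constraint gives $Z=Z^*$.
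\end{proof}

\subsubsection{Bernoulli case}

For $j\notin C^*$ we have $e_j\sim\mathrm{Binom}(K,q)$. For $i\in C^*$ we can couple $e_i$ with $B\sim\mathrm{Binom}(K,p)$ so that $B-1\le e_i\le B$. Lemma~\ref{lem:binom}, applied to $B$ and to $K-e_j$, gives
\begin{align}
\Prob\{e_i\le K\tau-2\}&\le\bar\Phi\big(\sqrt{2Kd(\tau\|p)}\big)\le\Prob\{e_i\le K\tau+1\},&&0\le\tau\le p<1,\label{eq:in}\\
\Prob\{e_j\ge K\tau+1\}&\le\bar\Phi\big(\sqrt{2Kd(\tau\|q)}\big)\le\Prob\{e_j\ge K\tau-1\},&&q\le\tau\le1.\label{eq:out}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:bsuff}]
By the left inequalities and the union bound, $x>K\tau_1-2$ and $y<K\tau_2+1$ w.h.p. (The first is trivial if $\tau_1=0$ or $p=1$, and the second if $\tau_2=1$.) Thus $x-\max\{y,Kq\}>K(\tau_1-\tau_2)-3$. Lemma~\ref{lem:norm} with $b=1$ and $\sigma^2=nq(1-q)+Kp(1-p)$ gives $\|A-\E A\|\le\kappa\sigma$ w.h.p. Since $\sigma\to\infty$, the constant $3$ is absorbed into $\kappa$, and Theorem~\ref{thm:suff} applies with $\beta=q$.
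\end{proof}

\subsection{Necessary conditions}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $i\in C^*$ attain $x$, let $j\notin C^*$ attain $y$, and let $U$ be feasible for \eqref{eq:V}. For $0\le s\le t\le1$ set
\[
Z=zz^\top+\gamma U,\qquad z=\xi-t\one_i+s\one_j,\qquad\gamma=1-(1-t)^2-s^2\ge0 .
\]
Then $Z\succeq0$, $Z\ge0$ and $\Tr Z=K$. As $K-1$ diagonal entries equal one, the others are at most one. The remaining constraint is
\begin{equation}\label{eq:quad}
(K-t+s)^2+a\gamma-K^2=0 .
\end{equation}
Its left side equals $-2(K-a)t-(a-1)t^2\le0$ at $s=0$, and $a\gamma\ge0$ at $s=t$. So for each $t$ some $s\in[0,t]$ makes $Z$ feasible. As $t\downarrow0$ we have $\gamma=2t+O(t^2)$, and \eqref{eq:quad} gives $s=(1-a/K)t+O(t^2)$. Hence
\[
0\ge\ip{L}{Z-Z^*}=2t\Big(\ip{L}{U}+\Big(1-\frac aK\Big)y-x\Big)+O(t^2).\qedhere
\]
\end{proof}

To use Theorem~\ref{thm:nec} we need an upper bound on $x$ and lower bounds on $y$ and $V(a)$. The next two lemmas supply them for arbitrary $P$ and $Q$.

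\begin{lemma}[Extreme degrees]\label{lem:ext}
For $i\in C^*$, $j\notin C^*$ and every real $t$,
\[
\Prob\{x>t\}\le\exp\big(-\tfrac12K\,\Prob\{e_i\le t\}\big),\qquad
\Prob\{y<t\}\le\exp\big(-m\,\Prob\{e_j\ge t\}\big).
\]
\end{lemma}

\begin{proof}
The $e_j$ with $j\notin C^*$ are independent, which gives the second bound. For the first, let $F_i$ be bounded nonnegative functions of finitely many independent variables, each variable occurring in at most two of the $F_i$. Choose one variable and replace the functions containing it by their averages over it. By Cauchy--Schwarz in that variable, $\E\prod_i\sqrt{F_i}$ does not decrease. Doing this for every variable in turn gives $\E\prod_i\sqrt{F_i}\le\prod_i\sqrt{\E F_i}$. Taking $F_i$ to be the indicator of $\{e_i>t\}$ for $i\in C^*$, we get $\Prob\{x>t\}\le(1-\Prob\{e_i\le t\})^{K/2}$.
\end{proof}

\begin{lemma}[Test matrix]\label{lem:test}
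Let $m\to\infty$ and let $g$ be a probability density with respect to $Q$. Suppose that $g\le b$ and $\operatorname{var}_Q(g)\le\chi^2$, where $\chi=o(m)$ and $m\chi^2=\Omega(b^2\log m)$. Let $G$ be the $m\times m$ matrix with zero diagonal and entries $g(A_{ij})$ for distinct $i,j\notin C^*$. Let $\kappa$ be as in Lemma~\ref{lem:norm} with $\sigma^2=m\chi^2$. Then w.h.p., for all $0\le h\le\sqrt m/(\kappa\chi)$, the matrix
\[
U_h=\frac{\I}{m}+h\,\frac{G}{\ip{\J}{G}}
\]
is feasible for \eqref{eq:V} with $a=h+1$. Its value is $hw$, where $w=\ip{L}{G}/\ip{\J}{G}$.
\end{lemma}

\begin{proof}
Only $U_h\succeq0$ needs checking. Chebyshev's inequality gives $\ip{\J}{G}=(1+o(1))m^2$ w.h.p. Since $\E G=\J-\I\succeq-\I$, Lemma~\ref{lem:norm} gives $G\succeq-(\kappa\chi\sqrt m+1)\I$ w.h.p. Here $\chi\sqrt m\to\infty$, because $b\ge1$. After absorbing a factor $1+o(1)$ into $\kappa$, we obtain $mU_h\succeq(1-h\kappa\chi/\sqrt m)\I\succeq0$.
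\end{proof}

Consequently, w.h.p., if $Z^*$ is a maximizer then
\begin{equation}\label{eq:key}
x\ge hw+\Big(1-\frac{h+1}{K}\Big)y\qquad\text{for }0\le h\le\min\Big\{K-1,\ \frac{\sqrt m}{\kappa\chi}\Big\}.
\end{equation}
It remains to choose $g$. In the next two proofs $m\sim n$. We use the fact that an event of probability bounded away from zero meets any high-probability event once $n$ is large.

\subsubsection{Gaussian case}

\begin{proof}[Proof of Theorem~\ref{thm:gnec}]
Fix $\eta\in(0,\frac12)$, and let $1\le h\le K-1$ with $h=O(\sqrt n)$. Put
\[
\tau=(1-\eta)\sqrt{\log\Big(1+\frac{n}{4h^2}\Big)},\qquad R=(\log n)^{1/4},\qquad
g(u)=\frac{e^{\tau u-\tau^2/2}}{\Phi(R)}\,1\{u\le\tau+R\}.
\]
Thus $g$ is the density with respect to $Q$ of $\mathcal N(\tau,1)$ conditioned to be at most $\tau+R$. We have $\E_Qg^2\le e^{\tau^2}/\Phi(R)^2$ and $\Omega(1)\le\tau\le\sqrt{\log n}$. So in Lemma~\ref{lem:test} we may take
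\[
\chi^2=\frac{e^{\tau^2}}{\Phi(R)^2}-1\sim e^{\tau^2}-1\le(1-\eta)^2\frac{n}{4h^2},\qquad
b=\frac{e^{\tau^2/2+\tau R}}{\Phi(R)}=\chi\,n^{o(1)},
\]
where we used $(1+u)^c\le1+cu$ for $0\le c\le1$. It follows that $\kappa=2+o(1)$, and that $h\le\sqrt m/(\kappa\chi)$ for large $n$. Outside the community, each $A_{ij}g(A_{ij})$ has mean $\tau-o(1)$ and second moment at most $b^2=o(m^2)$. By Chebyshev's inequality, $w=(1+o(1))\tau$ w.h.p.

Since $\bar\Phi(c\sqrt{2\log N})=N^{-c^2+o(1)}$ for fixed $c>0$, Lemma~\ref{lem:ext} gives w.h.p.
\[
x\le K\mu-(1-\eta)\sqrt{2K\log K},\qquad y\ge(1-\eta)\sqrt{2K\log m}.
\]
Substituting in \eqref{eq:key}, we find that for large $n$,
\[
\frac{K\mu}{1-2\eta}\ge\sqrt{2K\log K}+\Big(1-\frac{h+1}K\Big)\sqrt{2K\log m}+h\sqrt{\log\Big(1+\frac n{4h^2}\Big)} .
\]
Take $\eta$ small. If $K=O(\sqrt n)$, the choice $h=K-1$ gives \eqref{eq:gn2}. If $K=\omega(\sqrt n)$, choose $h=c\sqrt n$ with a large constant $c$. This gives \eqref{eq:gn1}, because $h/K\to0$ and $c\sqrt{\log(1+1/(4c^2))}\to\frac12$ as $c\to\infty$.
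\end{proof}

\subsubsection{Bernoulli case}

\begin{proof}[Proof of Theorem~\ref{thm:bnec}]
Take $g(u)=u/q$, so that $b=1/q$, $\chi^2=(1-q)/q$ and $w=1$. As $m\chi^2/b^2\asymp nq$, Lemma~\ref{lem:test} applies with $\kappa$ as in \eqref{eq:kappa}, and it allows the value of $h$ in the theorem. If $K-1\le h$, then w.h.p.\ the matrix $KU_{K-1}$ is feasible for \eqref{eq:sdp} and has value $K(K-1)\ge\ip{A}{Z^*}$, so SDP fails. Hence $K\ge h+1$ for large $n$.

Let $\delta=\log\log K/\log K$, $\tau_1'=(1-\delta)\tau_1+\delta p$ and $\tau_2'=(1-\delta)\tau_2+\delta q$. By convexity of $d$, and since $K\le m$,
\[
Kd(\tau_1'\|p)\le\log\frac{K}{\log K},\qquad Kd(\tau_2'\|q)\le\log\frac{m}{\log m}.
\]
Now $N\,\bar\Phi\big(\sqrt{2\log(N/\log N)}\big)\asymp\sqrt{\log N}\to\infty$. So Lemma~\ref{lem:ext} and the right inequalities in \eqref{eq:in}--\eqref{eq:out} give $x\le K\tau_1'+1$ and $y\ge K\tau_2'-1$ w.h.p. (The first is trivial if $p=1$.) Substituting in \eqref{eq:key} and using $\tau_2'\le\tau_2\le1$, we obtain
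\begin{equation}\label{eq:bfinal}
(1-\delta)K(\tau_1-\tau_2)+\delta K(p-q)=K(\tau_1'-\tau_2')\ge h(1-\tau_2)-3 .
\end{equation}

To absorb the constant $3$ into $\kappa$, we check that $h(1-\tau_2)\to\infty$. From $K\ge h=\Omega(\sqrt{nq})$ we get $\log n\le2\log K+\log(1/q)+O(1)$. As $\log(1/q)=\Omega(1)$, this gives $d(\tau_2\|q)\le(\log n)/K=o(\log(1/q))$. If $\tau_2\to1$ along a subsequence, we would instead have $d(\tau_2\|q)\ge\tau_2\log(1/q)-o(1)$. So $1-\tau_2=\Omega(1)$, while $h\to\infty$. Dividing \eqref{eq:bfinal} by $1-\delta\in[\frac12,1]$ completes the proof.
\end{proof}

\subsubsection{Multiple communities}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
We use the family of test matrices from \cite{HWX}, but choose its parameter by feasibility alone. Let $D_i$ be the degrees and $D$ their sum. By Chernoff's bound, w.h.p.\ $\max_iD_i=O(np)$ and $D\ge(1-o(1))n^2q$. Put
\[
u_i=\frac{D_i-D/(2n-2)}{n-2}=O(p),\qquad H=A-u\one^\top-\one u^\top+2\diag u,\qquad Y=\frac{n\I-\J}{n-1}+sH .
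\]
The matrix $H$ has zero diagonal and zero row sums, so $Y_{ii}=1$ and $Y\one=0$. On $\one^\perp$ the quadratic form of $H$ equals that of $A+2\diag u$. Since $\E A\succeq-p\I$, Lemma~\ref{lem:norm} bounds this form below by $-\kappa\sqrt{np}$ on unit vectors. Also $H_{ij}\ge-O(p)$ and $\frac1{r-1}-\frac1{n-1}\ge\frac1{2r}$. Hence, for a small constant $c>0$, the matrix $Y$ is w.h.p.\ feasible with
\[
s=\min\Big\{\frac1{\kappa\sqrt{np}},\ \frac{c}{rp}\Big\}.
\]
Here $nqs=\Omega(1)$, so $ns\to\infty$ and $\ip{A}{Y}=(1+o(1))sD\ge(1-o(1))n^2qs$. On the other hand, $\ip{A}{Y^*}$ has mean at most $nK(p-q)$ and variance $O(nKp)=o(n^2)$. Optimality of $Y^*$ therefore requires $K(p-q)\ge(1-o(1))nqs$. The value $s=c/(rp)$ would give $p-q=\Omega(1)$, which is false. So $s=1/(\kappa\sqrt{np})$, and squaring gives the claim.
\end{proof}

\subsection{Comparison to the information-theoretic limits}

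\begin{proof}[Proof of Corollary~\ref{cor:main}]
Put $\theta=\sqrt{n/(K\log n)}$. The three regimes are $\theta\to0$, $\theta\asymp1$ and $\theta\to\infty$. If SDP does not fail w.h.p., then the necessary conditions apply along a subsequence.

In the Gaussian case, $\mu/S\asymp\sqrt{(\log n)/K}$. Dividing \eqref{eq:gs1} and \eqref{eq:gn1} by $\mu/S$ turns them into
\[
(1\mp\epsilon)S\ge1-o(1)+\Theta(\theta).
\]
This proves (i), (ii), and (iii) for $K=\omega(\sqrt n)$. For $K=O(\sqrt n)$, condition \eqref{eq:gn2} requires $S^2=\Omega\big(K\log(1+\frac n{4K^2})/\log n\big)$. This quantity diverges: it is $\Omega(K)$ for $K\le n^{1/4}$ and $\Omega(n^{1/4}/\log n)$ otherwise.

In the Bernoulli case, the second part of \eqref{eq:it} places $\tau^*$ in $(q,p)$. On this interval the second derivative of $\tau\mapsto d(\tau\|u)$ is $1/(\tau(1-\tau))\asymp1/q$. Hence, for $u\in\{p,q\}$, the function $\phi_u(\tau)=\sqrt{Kd(\tau\|u)}$ is monotone there, with $|\phi_u'|\asymp\sqrt{K/q}$. Moreover,
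\[
\phi_q(\tau^*)=S\sqrt{\log n}>\sqrt{\log m},\qquad
\phi_p(\tau^*)=\sqrt{(S^2-1)\log n+\log K}>\sqrt{\log K}.
\]
So $q<\tau_2<\tau^*<\tau_1<p$, with $\phi_q(\tau_2)=\sqrt{\log m}$ and $\phi_p(\tau_1)=\sqrt{\log K}$. Comparing increments of $\phi_q$ to the left of $\tau^*$, and of $\phi_p$ to the right, gives
\[
\frac{K(p-q)}{\sqrt{nq}}\asymp\frac S\theta,\qquad\text{and}\qquad
\frac{K(\tau_1-\tau_2)}{\sqrt{nq}}\asymp\frac{S-1}{\theta}\quad\text{if }\log K\sim\log n .
\]
The proviso holds in (i) and (ii). There Theorem~\ref{thm:bsuff} gives success once $(S-1)/\theta$ exceeds a constant. If $\theta=\Omega(1)$ and $S=O(1)$, then $K(p-q)=O(\sqrt{nq})$ and $1-\tau_2\ge1-p=\Omega(1)$, so Theorem~\ref{thm:bnec} requires $K(\tau_1-\tau_2)=\Omega(\sqrt{nq})$. In (ii) this bounds $S-1$ below by a positive constant. In (iii) it contradicts $K(\tau_1-\tau_2)\le K(p-q)=o(\sqrt{nq})$.
\end{proof}

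\appendix
\section{Bounds on spectral norms and binomial tails}\label{app}

\begin{lemma}[From {\cite[Theorem 4.8]{LHY}}]\label{lem:norm}
Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent and centered. Suppose that $|X_{ij}|\le b$ and $\max_i\sum_j\E X_{ij}^2\le\sigma^2$, where $\sigma^2=\Omega(b^2\log N)$ and $N\to\infty$. Then $\|X\|\le\kappa\sigma$ w.h.p.\ with $\kappa=O(1)$. If $\sigma^2=\omega(b^2\log N)$, one can take $\kappa=2+o(1)$.
\end{lemma}

The cited theorem states that, for a universal constant $C$ and every integer $k\ge1$,
\[
(\E\Tr X^{2k})^{\frac1{2k}}\le2\Big(\sum_i\Big(\sum_j\E X_{ij}^2\Big)^k\Big)^{\frac1{2k}}+C\sqrt k\,\Big(\sum_{i,j}\|X_{ij}\|_\infty^{2k}\Big)^{\frac1{2k}} .
\]
By Markov's inequality, $\|X\|\le N^{2/k}(2\sigma+Cb\sqrt k)$ with probability at least $1-N^{-2}$. The lemma follows on taking $k=\lceil\lambda\log N\rceil$, with $\lambda=1$ or with $\lambda\to\infty$ slowly.

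The brevity of our proofs does not depend on this result being more recent than \cite{HWX}. In the Gaussian case, the bound of Vu \cite{Vu} quoted there would serve equally well. In the Bernoulli case we use it, as \cite{HWX} uses older bounds, only for the norm of a centered adjacency matrix.

\begin{lemma}[From \cite{ZS}]\label{lem:binom}
If $B\sim\mathrm{Binom}(K,u)$ with $0<u<1$, then for every real $\tau\in[0,u]$,
\[
\Prob\{B\le K\tau-1\}\le\bar\Phi\big(\sqrt{2Kd(\tau\|u)}\big)\le\Prob\{B\le K\tau+1\}.
\]
\end{lemma}

Let $F(\tau)=\Phi\big(\operatorname{sgn}(\tau-u)\sqrt{2Kd(\tau\|u)}\big)$, an increasing function. The theorem of \cite{ZS} gives $\Prob\{B\le k-1\}\le F(k/K)\le\Prob\{B\le k\}$ for integers $1\le k\le K-1$. Take $k=\lfloor K\tau\rfloor$ for the first inequality of the lemma and $k=\lfloor K\tau\rfloor+1$ for the second. The excluded values $k=0$ and $k=K$ make the respective inequality trivial.

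\end{document}
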